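# Neural Scaling Laws Beyond Gaussian Features: The Planar Solution of an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maloney–Roberts–Sully model explains neural scaling laws using Gaussian features, and Zhang solved it by summing planar diagrams. We construct the planar solution of an arbitrary network with a trained readout, on arbitrary data. The two resummed propagators become functions, one on parameter space and one on input space, which minimize a convex functional. An exact sum rule shows that this minimum bounds the free energy of every network. In the scaling regime, the bound is attained if and only if a Lindeberg condition holds. Under that condition and moment bounds, the test loss is the Green's function of a random walk between features and samples, and Zhang's formula is the two-state case. The moment bounds alone give the scaling law $(1/N+1/T)^\alpha$. Finally, the two scaling exponents of any bounded network obey the sharp inequality $|1/\alpha_N-1/\alpha_T|\le 1$.

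## I. Introduction

Deep learning has advanced largely by enlarging models and data sets, and the returns are predictable. The test loss typically falls as $N^{-\alpha_N}$ when the model size $N$ is the bottleneck, and as $T^{-\alpha_T}$ when the number of samples $T$ is, with $\alpha_N$ close to $\alpha_T$ [1].

Maloney, Roberts and Sully [2] reproduced this behavior with features that are linear in Gaussian data. Zhang [3] solved their model for every ridge parameter and described it as an Ising model for neural scaling. The analogy raises a basic question: what is the universality class of this model, and what replaces its solution outside that class? A real network is nonlinear in both its weights and its inputs, so neither side is Gaussian in the eigenbasis of the kernel.

The Gaussian formula has been derived heuristically for general random features [4] and proved for particular networks on high-dimensional spheres [5]. The most general theorem we know [6] assumes that all quadratic forms in the eigenfunctions concentrate, on both sides. Its authors note that many nonlinear models violate this. The same hypothesis is standard for a single sample covariance matrix [7], where it is necessary for versions of the Marchenko–Pastur law that are stable under projections [8]. For polynomial activations on power-law data, Ref. [9] determines the spectrum and leaves the test loss open.

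The purpose of this paper is to solve the model with no Gaussian or concentration hypothesis on either side. We prove the following.

1. For every square-integrable network, a convex planar functional exceeds the free energy by an explicit nonnegative remainder (Theorem 1).
2. The remainder is negligible exactly when one deterministic kernel satisfies a Lindeberg condition (Theorem 2).
3. Under that condition and moment bounds, we obtain the exact test loss, even when leverage varies among both features and samples (Theorem 3).
4. Without the Lindeberg condition, we still obtain the order of the optimal loss (Theorem 4) and a constraint relating $\alpha_N$ to $\alpha_T$ (Theorem 5).

Several ideas are borrowed. The sum rule is modeled on Guerra's interpolation [10]. Following a resolvent along a flow that makes it nearly a martingale is the method of Ref. [11]. Input-dependent propagators for kernel regression appear in the replica calculation of Malzahn and Opper, and in later work on one-sided random matrices [12]. Expected log-determinants are used for a converse in Xie's paper [8]. Our contribution is a functional that treats features and samples together, the criterion for its exactness, and the resulting loss formula.

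We define the model in Sec. II, solve it in Sec. III, and discuss consequences in Sec. IV. Section V treats duality, Sec. VI concludes, and App. A adds label noise.

## II. Model

A *network* is a function $\sigma\in L^2(\mu\otimes\nu)$. The input $x\in\mathcal X$ has law $\nu$. The variable $w\in\mathcal W$, with law $\mu$, collects the random parameters of one unit in the last hidden layer. Fixed lower layers, of any depth, are part of $\sigma$. After discarding null sets, all sections $\sigma(w,\cdot)$ and $\sigma(\cdot,x)$ are square integrable. The singular value decomposition is $\sigma=\sum_I\sqrt{\lambda_I}\,\phi_I(w)\psi_I(x)$.

Draw $N$ units and $T$ inputs independently, and put $\Phi_{ji}=\sigma(w_j,x_i)$. The teacher is the centered Gaussian process with covariance $\int\sigma(w,x)\sigma(w,x')\,d\mu(w)$. The student fits its readout with ridge parameter $\gamma>0$. Averaged over the teacher, the test loss is

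$$\mathcal L=\iint\Big[\sigma(w,x)-\sum_{i,j}\sigma(w,x_i)\big[\Phi^{\mathsf T}(\gamma+\Phi\Phi^{\mathsf T})^{-1}\big]_{ij}\,\sigma(w_j,x)\Big]^2d\mu\,d\nu. \tag{1}$$

Write $L=\mathbb E\mathcal L$. For $\sigma=w\cdot x$ with Gaussian $w$ and $x$, this is the loss of Ref. [3], up to its prefactor $C\sigma_w^2/2\sigma_u^2$. We also study the free energy

$$F=\mathbb E\log\det(1+\Phi\Phi^{\mathsf T}/\gamma), \tag{2}$$

whose $\gamma$-derivative gives the averaged resolvents $\langle q\rangle$ and $\langle Q\rangle$ of Ref. [3].

We place features and samples in one space:

$$\Omega=\mathcal W\sqcup\mathcal X,\qquad m=N\mu+T\nu,\qquad n=N+T.$$

Define the antisymmetric kernel $a(w,x)=-a(x,w)=\sigma(w,x)/\sqrt\gamma$, with $a=0$ between points on the same side. Put $a_z=a(\cdot,z)$. Unless stated otherwise, integrals and operators refer to $m$. We write $\|K\|$ for the operator norm and $\|K\|_p$ for the Schatten norm, so $\|K\|_2^2=\iint K^2$.

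For $0<\tau\le1$, define

$$P_\tau(z,z')=\tau\langle a_z,(1+\tau a^*a)^{-1}a_{z'}\rangle,\qquad J_\tau=a-P_\tau a. \tag{3}$$

The diagonal $P_\tau(z,z)$ is the ridge leverage of the point $z$. With $\lambda=\gamma/NT$ and $d(\lambda)=\sum_I\lambda_I/(\lambda_I+\lambda)$, we have $\operatorname{tr}P_\tau=2d(\lambda/\tau)$.

Asymptotic statements concern any sequence of networks and ridge parameters with $N\asymp T\to\infty$. Constants do not depend on $n$. We use three conditions, with $0<\kappa\le1$ fixed.

**(S) Scaling regime.** $\operatorname{tr}P_\tau\le Cn\tau^\kappa$ for $0<\tau\le1$.

**(R) Moment bounds.** For each integer $q\ge1$ and all $0<\tau\le1$,
$$\int P_\tau(z,z)^q\le C_qn\tau^{\kappa q},\qquad \iint J_1^{2q}\le C_qn .$$

**(L) Lindeberg condition for a kernel $K$.** $\iint K^2\mathbf 1\{|K|>\delta\}=o(n)$ for every $\delta>0$.

Condition (S) involves only the spectrum and is implied by (R). It holds when $\lambda_I\asymp I^{-1-\alpha}$ and $\gamma\asymp n^{1-\alpha}$, the scale of the optimal ridge in Ref. [3]. It also allows the logarithmic corrections found in Ref. [9], with $\gamma\asymp n^2\lambda_n$. Condition (R) bounds the moments of the leverage but does not require it to concentrate.

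## III. Solution

### A. Effective theory

A *configuration* $\eta$ is a measure on $\Omega$ consisting of a bounded density times $m$, plus finitely many weighted points. Write $K\eta K'$ for the kernel $\int K(z,y)K'(y,z')\,\eta(dy)$. Since $a$ is antisymmetric, $1+a$ is invertible on $L^2(\eta)$. At every pair of points we can therefore define

$$S_\eta(z,z')=a(z,z')+\langle a_z,(1+a)^{-1}a_{z'}\rangle_{L^2(\eta)} . \tag{4}$$

This kernel solves $S=a-a\eta S=a-S\eta a$ and is a contraction on $L^2(\eta)$. Transposing $a$ is the same as conjugating it by $\mathbf 1_{\mathcal W}-\mathbf 1_{\mathcal X}$, so $|S(z,z')|=|S(z',z)|$. Substituting the two equations for $S$ into each other gives the resolvent and Ward identities

$$S_\eta-S_{\eta'}=-S_{\eta'}(\eta-\eta')S_\eta,\qquad S+S^{\mathsf T}=2S^{\mathsf T}\eta S. \tag{5}$$

In particular, $S(z,z)=\int S(z,y)^2\,\eta(dy)\ge0$.

Let $D(\eta)=\det(1+a^*a)^{1/2}$, computed on $L^2(\eta)$. Adding a point $y$ gives

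$$D(\eta+\delta_y)=D(\eta)\,[1+S(y,y)],\qquad S_{\eta+\delta_y}=S-\frac{S(\cdot,y)S(y,\cdot)}{1+S(y,y)}. \tag{6}$$

The derivative of $\log D$ in the direction $fm$ is $\int f(z)S(z,z)$.

The diagonal of $S$ is the minimum of a ridge objective over signed measures $\xi$ on $\mathcal W$:

$$S_\eta(w,w)=\min_\xi\Big\{\int_{\mathcal W}\Big(\frac{d\xi}{d\eta}\Big)^2d\eta+\int_{\mathcal X}\Big[a(w,x)-\int a(w',x)\,\xi(dw')\Big]^2\eta(dx)\Big\}. \tag{7}$$

It is thus decreasing in $\eta|_{\mathcal W}$, and increasing and concave in $\eta|_{\mathcal X}$. The same holds with the sides exchanged.

Let $\Xi$ be the counting measure of the sampled units and inputs. Block inversion gives

$$F=\mathbb E\log D(\Xi),\qquad \mathcal L=\frac{\gamma}{NT}\iint_{\mathcal W\times\mathcal X}S_\Xi^2 . \tag{8}$$

### B. Resummed propagators

We now replace the sample by a deterministic measure $\theta m$. A *weight* is a function $\theta:\Omega\to(0,1]$ with integrable logarithm. Its restrictions to $\mathcal W$ and $\mathcal X$ are denoted $g$ and $h$. With $\ell(r)=r-1-\log r\ge0$, define

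$$\mathcal F(\theta)=\log D(\theta m)+\int\ell(\theta),\qquad G=\theta^{1/2}S_{\theta m}\,\theta^{1/2}. \tag{9}$$

As an operator, $G=b(1+b)^{-1}$ with $b=\theta^{1/2}a\,\theta^{1/2}$. We call a sequence of weights *tame* if $m\{\theta<\tau\}\le Cn\tau^\kappa$ for all $0<\tau\le1$.

**Lemma 1.** *The functional $\mathcal F$ is convex in $\log\theta$. It has a unique minimizer $\theta_\star$, which solves*

$$\theta(z)+G(z,z)=1. \tag{10}$$

*Under (S), $\theta_\star$ is tame. Under (R), $m\{\theta_\star<\tau\}\le C_qn\tau^q$ for every $q$.*

*Proof.* Equation (10) says that $\theta$ is a fixed point of $\theta\mapsto1/(1+S_{\theta m}(z,z))$. By (7), this map preserves the order in which $g$ increases and $h$ decreases. Its iterates from $(g,h)=(0,1)$ therefore converge pointwise. The limit is a fixed point by dominated convergence. It is a weight because $\theta(z)\ge1/(1+\|a_z\|^2)$.

The Fredholm expansion and Andréief's identity give

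$$D(\theta m)=\sum_{k\ge0}\frac1{(k!)^2}\int\det[a(w_i,x_j)]_{i,j\le k}^2\prod_{i\le k}g(w_i)h(x_i).$$

Hence $\log D$ is convex in $\log\theta$, with gradient $G(z,z)$. If $\theta$ solves (10), Jensen's inequality in this expansion gives $\mathcal F(\theta')-\mathcal F(\theta)\ge\int\theta\,\ell(\theta'/\theta)$. This proves minimality and uniqueness.

For the tails, let $A:L^2(m|_{\mathcal X})\to L^2(m|_{\mathcal W})$ be the off-diagonal block of $a$, and let $B=\{g<\tau\}$. Put

$$R_0=1+\tau A^*\mathbf 1_{B^c}A,\qquad R_1=A^*g\mathbf 1_BA\ \preceq\ R_2=\tau A^*\mathbf 1_BA.$$

Raising $h$ to 1 and lowering $g$ to $\tau$ outside $B$ increases $S(w,w)$. So (10) gives

$$(1-\tau)m(B)\le\int_Bg\,S(w,w)\le\operatorname{tr}R_1(R_0+R_1)^{-1}\le\operatorname{tr}R_2(R_0+R_2)^{-1}=\int_BP_\tau(w,w).$$

For $\tau\le1/2$, Hölder's inequality yields $m(B)\le2^q\int P_\tau(z,z)^q$. The other side is identical. ∎

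### C. Sum rule

Fix a weight $\theta$. Let $\Xi_t$, for $0\le t\le1$, be an increasing family of Poisson processes with intensity $tm$. We interpolate between the deterministic measure and the sample:

$$\eta_t=\Xi_t+(1-t)\theta m,\qquad S_t=S_{\eta_t},\qquad G_t=\theta^{1/2}S_t\theta^{1/2},\qquad r_t(z)=\theta(z)+G_t(z,z).$$

Let $F_{\rm P}=\mathbb E\log D(\Xi_1)$. By (6),

$$\frac d{dt}\mathbb E\log D(\eta_t)=\mathbb E\int\big[\log(1+S_t(z,z))-\theta S_t(z,z)\big]=\int\ell(\theta)-\mathbb E\int\ell(r_t).$$

All terms are integrable, since $S_t(z,z)\le\int a(z,y)^2\,\eta_t(dy)$. Integrating over $t$ gives the sum rule

$$\boxed{\ \mathcal F(\theta)-F_{\rm P}=\int_0^1dt\ \mathbb E\int\ell(r_t)\ \ge0 .\ } \tag{11}$$

By (6) and (7), $F(N,T)$ is nonnegative, increasing and separately concave. Thus $F(N',T')\ge\min(1,N'/N)\min(1,T'/T)\,F(N,T)$. Averaging over Poisson $N'$ and $T'$, and using Jensen's inequality for the upper bound, we get

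$$\Big(1-\frac1{2\sqrt N}\Big)\Big(1-\frac1{2\sqrt T}\Big)F\le F_{\rm P}\le F. \tag{12}$$

Under (S), $F_{\rm P}\le\mathcal F(1)=\frac12\int_0^1\operatorname{tr}P_\tau\,d\tau/\tau=O(n)$. Hence $F-F_{\rm P}=o(n)$.

We need three bounds along the interpolation:

$$\|G_t\|\le\frac1{1-t},\qquad \int G_t(z,y)^2\,dm(y)\le\frac{G_t(z,z)}{1-t},\qquad \mathbb E\int G_t(z,z)\le\frac{\operatorname{tr}P_{1-t}}{1-t}. \tag{13}$$

The first two follow from the contraction property and the Ward identity. For the third, take $z\in\mathcal W$. Drop the points in $\mathcal W$, and use concavity in (7) to replace $\eta_t|_{\mathcal X}$ by its mean, which is at most $m$. Integration against $g$ gives at most $\operatorname{tr}A^*gA\,(1+(1-t)A^*gA)^{-1}$. Now use $g\le1$, and repeat on the other side. All three bounds remain valid if points are deleted from $\Xi_t$.

Between arrivals of points, and at an arrival $y$, we have respectively

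$$\partial_tG_t=G_tG_t,\qquad \Delta G_t=-\frac{G_t(\cdot,y)G_t(y,\cdot)}{r_t(y)}. \tag{14}$$

By (13), each jump has trace norm at most $1/(1-t)$. Put

$$j_t(z,y)=G_t(z,y)^2/r_t(y),\qquad u_t=\mathbb E\int|r_t-1|.$$

Let $M_t(z)$ be the compensated sum of the jumps of $r_t(z)$. It is a martingale whose jumps have modulus $j_t(z,y)$. The remaining drift is $\int G_t(z,y)G_t(y,z)[1-1/r_t(y)]\,dm(y)$, so (13) gives

$$\mathbb E\int|r_t-r_0-M_t|\le\int_0^t\frac{u_s}{1-s}\,ds. \tag{15}$$

### D. When the planar bound is attained

The difficulty is to carry (L) from the deterministic kernel $G$ to the random kernel $G_t$. We do this with a seminorm that detects only local structure.

Call a kernel $Z$ *local* if all its rows and columns have $L^1$ and $L^2$ norms at most 1. Set $\|K\|_{\rm loc}=\sup_Z|\iint KZ|$ over local $Z$. A local kernel has $\|Z\|\le1$ by Schur's test, and $\iint|Z|^p\le n$ for $1\le p\le2$. Moreover $ZZ^{\mathsf T}$ is local. Consequently,

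$$\begin{gathered}\|K\|_{\rm loc}\le\|K\|_1,\qquad \|K\|_{\rm loc}\le n^{3/4}\Big(\iint K^4\Big)^{1/4},\\ \|K\|_{\rm loc}\le\delta n+\sqrt n\,\|K\mathbf 1_{|K|>\delta}\|_2,\qquad \|VU\|_{\rm loc}\le\|VV^*\|_{\rm loc}^{1/2}\|U\|_2 .\end{gathered} \tag{16}$$

The last bound follows from $|\operatorname{tr}Z^{\mathsf T}VU|\le\|Z^{\mathsf T}V\|_2\|U\|_2$.

We refer to the following as **hypothesis (A)**: (S) holds, $\theta$ is tame, $u_0=o(n)$, and $G$ satisfies (L).

**Lemma 2.** *Under (A), $\mathbb E\|G_t\|_{\rm loc}=o(n)$ uniformly for $t\le1-\epsilon$, for each fixed $\epsilon>0$.*

*Proof.* By (16), $\|G\|_{\rm loc}=o(n)$. Since $GG^{\mathsf T}=(G+G^{\mathsf T})/2$, also $\|GG^{\mathsf T}\|_{\rm loc}=o(n)$.

Let $V$ have columns $G(\cdot,y)$ for $y\in\Xi_t$. We first show that

$$\mathbb E\|VV^*\|_{\rm loc}=o(n). \tag{17}$$

Let $K$ be $G$ restricted to the set where $|G(z,y)|\le\delta\le1$ and $r_0(z),r_0(y)\le2$. By (A) and (13), $\|G-K\|_2^2=o(n)$ and $\|G\|_2^2=O(n)$. Replacing $G$ by $K$ therefore changes $VV^*$ and $GG^{\mathsf T}$ by $o(n)$ in expected trace norm. It remains to bound the fluctuation

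$$R(z,z')=\sum_{y\in\Xi_t}K(z,y)K(z',y)-t\,KK^{\mathsf T}(z,z').$$

Put $k(z,z')=\int K(z,y)^2K(z',y)^2\,dm(y)$. Then $k\le2\delta^2$ and $\iint k\le4n$. The fourth moment of a centered Poisson sum gives $\mathbb ER^4\le3k^2+\delta^4k$, so $\mathbb E\iint R^4\le28\delta^2n$. Apply (16), let $n\to\infty$, and then let $\delta\to0$. This proves (17).

Now let $G'_t$ be obtained by deleting the points with $\theta<\tau$. The bound on jumps gives

$$\mathbb E\|G_t-G_t'\|_1\le m\{\theta<\tau\}/\epsilon\le Cn\tau^\kappa/\epsilon.$$

By the resolvent identity, $G'_t=G+t\,GG'_t-VU$, where $U$ has rows $\mathbf 1\{\theta(y)\ge\tau\}\,G_t'(y,\cdot)/\theta(y)$. The Ward identity gives $\|U\|_2^2\le\tau^{-1}\int G_t'(z,z)$. By (13), both $\mathbb E\|U\|_2^2$ and $\mathbb E\|G_t'\|_2^2$ are $O(n)$ at fixed $\tau$ and $\epsilon$. Equations (16) and (17) give $\mathbb E\|G_t'\|_{\rm loc}=o(n)$. Finally let $\tau\to0$. ∎

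For $0<\delta\le1$, let $\mathcal B_t$ be the set of pairs $(z,y)$ for which $|G_t(z,y)|>\delta$, or one of $r_t(z),r_t(y)$ lies outside $[1/2,2]$.

**Proposition 3.** *Under (A), $u_t=o(n)$ and $\mathbb E\iint_{\mathcal B_t}j_t=o(n)$, uniformly for $t\le1-\epsilon$. Moreover, $\mathcal F(\theta)-F=o(n)$.*

*Proof.* We claim that

$$\iint_{\mathcal B_t}j_t\le\frac6\epsilon\int|r_t-1|+\frac4{\epsilon\delta}\|G_t\|_{\rm loc}. \tag{18}$$

Outside $[1/2,2]$ we have $1+r\le3|r-1|$. With (13), this bounds the pairs having an exceptional $r_t$ by the first term. On the remaining pairs of $\mathcal B_t$, we have $j_t\le2G_t^2$. The restriction of $(\epsilon\delta/2)G_t$ to these pairs is local, which gives the second term.

For a compensated Poisson integral $M$ with predictable integrand $f'+f''$,

$$\mathbb E|M|\le\Big(\mathbb E\int f'^2\,dm\,ds\Big)^{1/2}+2\,\mathbb E\int|f''|\,dm\,ds. \tag{19}$$

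Split the jumps of $M_t(z)$ according to $\mathcal B_s$. Off this set, $j_s\le2\delta^2$, and always $\iint j_s\le n/\epsilon$. Equations (15), (18) and (19) give

$$u_t\le u_0+C_\epsilon\Big[\delta n+\frac1\delta\int_0^t\mathbb E\|G_s\|_{\rm loc}\,ds+\int_0^tu_s\,ds\Big].$$

Lemma 2 and Gronwall's inequality give $u_t=o(n)$, since $\delta$ is arbitrary. Equation (18) then gives the second claim.

Since $r_t\ge\theta$, we have $\ell(r_t)\le|r_t-1|+\mathbf 1\{r_t<1/2\}\log(1/\theta)$. Tameness makes $\log\theta$ uniformly integrable, so the part $t\le1-\epsilon$ of (11) is $o(n)$. For the rest, use $\ell(r_t)\le r_t+\log(1/\theta)$ together with (13) and (S). This contributes $O(\epsilon^\kappa n)$. ∎

**Proposition 4.** *Assume (S). If $\mathcal F(\theta)-F=o(n)$, then $u_0=o(n)$ and $G$ satisfies (L).*

*Proof.* Since $\ell(r)\ge c\min(|r-1|,|r-1|^2)$, the sum rule gives $\int_0^1u_t\,dt=o(n)$. Choose $t\in[1/4,1/2]$ with $u_t=o(n)$. By (15), $\mathbb E\int|r_0-1+M_t|=o(n)$. As $M_t$ is a centered martingale, this implies

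$$u_0=o(n),\qquad \mathbb E\int|M_{1/4}|=o(n).$$

Let $\zeta(z)$ be the first time that $|M(z)|>\delta$. Up to that time, a jump larger than $2\delta$ can occur only at $\zeta$, and its size is at most $2|M_\zeta|$. Optional stopping and Doob's inequality give

$$\int_0^{1/4}ds\ \mathbb E\iint j_s\mathbf 1\{j_s>2\delta,\ \zeta(z)\ge s\}=o(n),\qquad \int\mathbb P(\zeta(z)\le1/4)=o(n). \tag{20}$$

For $s\le1/4$, (13) and (14) give $\mathbb E\|G_s-G\|_1\le Csn$ and $\|G_s-G\|\le3$. Hence $\mathbb E\|G_s-G\|_2^2\le Csn$.

Suppose $G(z,y)^2>16\delta$. Then one of the following holds:

- $|G_s-G|>|G|/2$ at $(z,y)$;
- $r_s(y)>2$ or $\zeta(z)<s$;
- $\zeta(z)\ge s$ and $j_s(z,y)\ge G(z,y)^2/8>2\delta$.

Rows and columns of $G$ have squared norm at most $r_0$. Therefore

$$\iint G^2\mathbf 1_{G^2>16\delta}\le Csn+2u_0+u_s+\int\mathbb P(\zeta<s)+8\,\mathbb E\iint j_s\mathbf 1\{j_s>2\delta,\ \zeta\ge s\}.$$

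Average over $s\in[0,s_0]$ and use (20). The result is at most $Cs_0n+o(n)$, and $s_0$ is arbitrary. ∎

### E. Resummation factor

The test loss is quadratic in $G_t$. Its ladder expansion is generated by the symmetric nonnegative kernel $H(z,z')=G(z,z')^2$.

**Proposition 5.** *Assume (A). Let $v$ and $\bar Y$ be uniformly bounded functions with $\int|\bar Y-H(v+\bar Y)|=o(n)$. Put*

$$v_t=v+(1-t)\bar Y,\qquad Y_t(z)=\int G_t(z,z')^2v_t(z')\,dm(z').$$

*Then $\mathbb E\int|Y_t-\bar Y|=o(n)$ for each fixed $t<1$.*

*Proof.* Constants may depend on the final time. Let $\Pi=G_tv_tG_t^{\mathsf T}$. By (13),

$$|Y_t(y)|+\int\big[G_t(z,y)^2+\Pi(z,y)^2\big]dm(z)\le Cr_t(y). \tag{21}$$

By (14), an arrival at $y$ changes $Y_t(z)$ by

$$f(z,y)=-\frac{2G_t(z,y)\Pi(z,y)}{r_t(y)}+\frac{G_t(z,y)^2\,Y_t(y)}{r_t(y)^2}.$$

Adding the compensator of these jumps to the derivative between arrivals gives the drift

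$$\int\Big\{2G_t(z,y)\Pi(z,y)\Big[1-\frac1{r_t(y)}\Big]+G_t(z,y)^2\Big[\frac{Y_t(y)}{r_t(y)^2}-\bar Y(y)\Big]\Big\}\,dm(y).$$

By (21), its $L^1$ norm in $z$ is at most $C\int(|r_t-1|+|Y_t-\bar Y|)$.

For the martingale part, put $j'=\Pi(z,y)^2/r_t(y)$. Then $f^2\le Cj_t(j_t+j')$ and $\iint(j_t+j')\le Cn$. It follows that

$$\iint_{\mathcal B_t^c}f^2\le C\delta^2n,\qquad \iint_{\mathcal B_t}|f|\le C\Big(n\iint_{\mathcal B_t}j_t\Big)^{1/2}.$$

By (19) and Proposition 3, the martingale has expected $L^1$ norm $o(n)$. Since $Y_0=H(v+\bar Y)$, Gronwall's inequality finishes the proof. ∎

### F. Rare configurations

The loss is unbounded, so we need a tail estimate to reach $t=1$. This estimate does not use (L).

Call a random measure a *sample* if, on each side, it consists of a fixed or Poisson number of i.i.d. points with a common weight at most 1, and its mean is $tm$ for some $t\in[1/2,1]$.

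We use the noncommutative Rosenthal inequality [13]. For independent centered random operators $X_i$ and $p\ge2$,

$$\mathbb E\Big\|\sum X_i\Big\|_p^p\le C_p\Big[\operatorname{tr}\Big(\sum\mathbb EX_iX_i^*\Big)^{p/2}+\operatorname{tr}\Big(\sum\mathbb EX_i^*X_i\Big)^{p/2}+\sum\mathbb E\|X_i\|_p^p\Big].$$

It has two consequences for a sample $\Xi$ and Hilbert space vectors $v_y$:

$$\mathbb E\operatorname{tr}\Big(\int v_yv_y^*\,d\Xi\Big)^q\le C_q\Big[\operatorname{tr}\Big(\int v_yv_y^*\Big)^q+\int\|v_y\|^{2q}\Big], \tag{22}$$

$$\mathbb E\operatorname{tr}\Big(\int v_yv_y^*\,d(\Xi-\mathbb E\Xi)\Big)^{2q}\le C_q\int\big(\|v_y\|^{2q+2}+\|v_y\|^{4q}\big)\quad\text{if }\int v_yv_y^*\preceq1. \tag{23}$$

For (22), take $X_i=\pm v_{y_i}e_i^*$, with independent signs and orthonormal $e_i$. For (23), center the rank-one terms and use Jensen's inequality in the form $\operatorname{tr}(\int\|v_y\|^2v_yv_y^*)^q\le\int\|v_y\|^{2q+2}$. The Poisson cases follow as limits of binomial samples.

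**Lemma 6.** *Assume (R). Let $\Xi,\Xi'$ be samples, possibly dependent, whose $\mathcal W$-parts are jointly independent of their $\mathcal X$-parts. Put $\pi=m+\Xi+\Xi'$ and take Schatten norms on $L^2(\pi)$. For any configuration $\Xi\le\eta\le\pi$ and any $p\ge2$,*

$$\mathbb E\|S_\eta\|_p^p\le C_pn.$$

*If $|\chi|\le1$ is a random function with $\mathbb E\int\chi^2d\pi\le\delta n$, then $\mathbb E\|\chi S_\eta\|_p^p\le C_p\delta^{c_p}n$ for some $c_p>0$.*

*Proof.* **Step 1: the population kernels.** Write $P_1(z,z')=\langle c_z,c_{z'}\rangle$ with $c_z=(1+a^*a)^{-1/2}a_z$. Equation (22) gives $\mathbb E\|P_1\|_p^p\le Cn$. Apply (22) to the rows of $J_1$, and then to its columns. Since $\int J_1(z,y)^2dm(y)\le P_1(z,z)$, this gives

$$\mathbb E\|J_1\|_{2q}^{2q}\le C\Big[\operatorname{tr}P_1+\int P_1(z,z)^q+\iint J_1^{2q}\Big]\le Cn .$$

Hence $\Gamma:=S_m=P_1+J_1$ obeys $\mathbb E\|\Gamma\|_p^p\le Cn$. We also have

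$$(J_\tau-J_1)(z,z')=(1-\tau)\langle c_z,J_\tau c_{z'}\rangle,$$

and $J_\tau$ has norm at most $\tau^{-1/2}$ on $L^2(m)$. So $\mathbb E\|J_\tau\|_p^p\le Cn\tau^{-p/2}$.

**Step 2: large singular values.** Let $E$ and $E'$ be the centered operators in (23) for $\Xi$ and $\Xi'$, with $v_y=P_\tau(\cdot,y)$. Since $\|v_y\|^2\le P_\tau(y,y)$, their expected $2q$-th moments are at most $C_qn\tau^{\kappa q}$.

For $v\in L^2(\pi)$, put $f=S_\eta v$ and $u=v-f\,d\eta/d\pi$. Then $f=au$ on $L^2(\pi)$, and antisymmetry gives

$$\|f\|_\eta^2=\langle v,f\rangle_\pi.$$

Decompose $f=f_1+f_2$, where $f_1(y)=\langle v_y,f\rangle_m$ and $f_2=J_\tau u$. Impose two linear restrictions on $v$:

- $f$ is orthogonal to the eigenvectors of $E$ and $E'$ whose eigenvalues exceed $1/32$ in modulus.
- $u$ is orthogonal to the right singular vectors of $J_\tau$ whose singular values exceed $1/\tau$.

The expected codimension is at most $C_qn\tau^q$ for every $q$. On this subspace,

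$$\|f_1\|_m\le\sqrt2\,\|f_1\|_\Xi+\tfrac14\|f\|_m,\qquad \|f_1\|_\pi\le2\|f\|_m,\qquad \|f_2\|_\pi\le\tau^{-1}\big(\|v\|_\pi+\|f\|_\eta\big).$$

Using $\|f_1\|_\Xi\le\|f\|_\eta+\|f_2\|_\pi$, we obtain

$$\|f\|_\pi\le C\big(\|f\|_\eta+\|f_2\|_\pi\big)\le C\tau^{-1}\Big(\|v\|_\pi+\sqrt{\|v\|_\pi\|f\|_\pi}\Big).$$

Thus $\|f\|_\pi\le C_0\tau^{-2}\|v\|_\pi$. By the min-max principle, the expected number of singular values of $S_\eta$ above $C_0\tau^{-2}$ is at most $C_qn\tau^q$. Consequently, the part $S^>$ of $S_\eta$ with singular values above $C_0$ satisfies $\mathbb E\|S^>\|_p^p\le C_pn$ for all $p$.

**Step 3: conclusion.** By (5), $S_\eta=\Gamma(1-\beta S_\eta)$, where $\beta=d(\eta-m)/d\pi$ satisfies $|\beta|\le1$. Hence

$$\|\chi S_\eta\|_p\le(1+C_0)\|\chi\Gamma\|_p+\|\chi\Gamma\|_{2p}\|S^>\|_{2p}.$$

Taking $\chi=1$ proves the first claim.

For the second, put $\omega(z)=\int\Gamma(z,y)^2\,\pi(dy)$. Expanding the square gives

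$$\mathbb E\int\omega^2d\pi\le C\Big[\int\big(P_1(z,z)^2+P_1(z,z)^4\big)+\iint\Gamma^4\Big]\le Cn.$$

Here we used $\iint P_1^4\le\int P_1(z,z)^3$. Cauchy–Schwarz gives $\mathbb E\|\chi\Gamma\|_2^2\le C\sqrt\delta\,n$. Interpolating with the bounds on higher Schatten norms completes the proof. ∎

### G. Result

**Theorem 1 (planar bound).** *For every network, all $N,T,\gamma$, and every weight $\theta$, the sum rule (11) holds. In particular,*

$$\Big(1-\frac1{2\sqrt N}\Big)\Big(1-\frac1{2\sqrt T}\Big)F\le F_{\rm P}\le\min_\theta\mathcal F(\theta).$$

**Theorem 2 (criterion for exactness).** *Assume (S), and let $\theta$ be tame. Then $F=\mathcal F(\theta)+o(n)$ if and only if*

$$\int|\theta(z)+G(z,z)-1|=o(n)\quad\text{and}\quad G\text{ satisfies (L)}.$$

*In particular, $F=\min\mathcal F+o(n)$ if and only if the kernel $G$ at $\theta_\star$ satisfies (L).*

Theorem 1 was proved in Sec. III C. Theorem 2 combines Lemma 1 with Propositions 3 and 4.

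At $\theta=\theta_\star$, the Ward identity and (10) give $H1=1-\theta$. Thus $H$ describes a random walk on $\Omega$. A walker at $z$ is killed with probability $\theta(z)$, and otherwise jumps with density $H(z,\cdot)$. Its Green's function is $\mathcal K=\sum_{k\ge1}H^k$.

**Theorem 3 (test loss).** *Assume (R), and suppose that the kernel $G$ at $\theta_\star=(g,h)$ satisfies (L). Then $\mathbb E|\mathcal L-L_{\rm pl}|=o(\gamma/n)$, where*

$$\boxed{\ L_{\rm pl}=\gamma\iint\frac{\mathcal K(w,x)}{g(w)\,h(x)}\,d\mu(w)\,d\nu(x).\ } \tag{24}$$

For $\lambda_I\asymp I^{-1-\alpha}$ and $\gamma\asymp n^{1-\alpha}$, the error is $o(L)$, by the lower bound in Theorem 4 below.

*Proof.* Put $t=1-\epsilon$. Couple $\Xi$ and $\Xi_t$ as initial segments of the same two i.i.d. sequences, and let $\pi=m+\Xi+\Xi_t$. The function $\chi=d(\Xi-\eta_t)/d\pi$ has $\mathbb E\int\chi^2d\pi\le2\epsilon n+2\sqrt n$. By (5), $S_\Xi-S_t=-S_\Xi\,\chi S_t$. Lemma 6 and Hölder's inequality give

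$$\mathbb E\|S_\Xi-S_t\|_2^2\le C(\epsilon+n^{-1/2})^c\,n. \tag{25}$$

Define the truncated functions

$$u=\mathbf 1_{\mathcal W}\mathbf 1\{\theta\ge\tau\}/\theta,\qquad v=\mathbf 1_{\mathcal X}\mathbf 1\{\theta\ge\tau\}/\theta.$$

By Lemmas 1 and 6, $\iint_{\mathcal W\times\mathcal X}S_t^2$ differs from $\iint u(z)G_t(z,z')^2v(z')$ by $O(\tau^cn)$ in mean, uniformly in $\epsilon$.

Telescoping gives $\sum_{k\ge0}H^k\theta\le1$. Since $v\le\tau^{-2}\theta$, the function $\bar Y=\mathcal Kv$ is bounded by $\tau^{-2}$. It solves $\bar Y=H(v+\bar Y)$. Proposition 5 therefore gives, in mean,

$$\iint u\,G_t^2\,v=\langle u,\mathcal Kv\rangle+o(n)+O(\epsilon\tau^{-3}n).$$

The last term accounts for $v_t-v=\epsilon\bar Y$ and uses Lemma 6.

Finally, $\mathcal K\theta\le1$ and Schur's test give

$$|\langle f,\mathcal Kf'\rangle|^2\le\int\frac{f^2}{\theta}\int\frac{f'^2}{\theta}.$$

Lemma 1 gives $\int\theta^{-3}\le Cn$ and $\int_{\theta<\tau}\theta^{-3}\le C\tau n$. Removing the truncation from $\langle u,\mathcal Kv\rangle$ thus costs $O(\sqrt\tau\,n)$. Let $n\to\infty$, then $\epsilon\to0$, then $\tau\to0$, and use (8). ∎

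## IV. Discussion

### A. Gaussian limit

Restrict $\mathcal F$ to weights that are constant on each side. The minimum then depends only on the spectrum and is attained at

$$N(1-g)=T(1-h)=\rho,\qquad \rho=d(\hat\lambda),\qquad \hat\lambda=\frac{\gamma}{NTgh}. \tag{26}$$

This is Zhang's consistency relation, with $g=\gamma\langle q\rangle$ and $h=\gamma\langle Q\rangle$. Under (S), these constants are bounded away from zero, and $G(z,z)=P_{gh}(z,z)$.

Theorem 1 says that this Gaussian value bounds the free energy of every network with the same spectrum, to leading order. Theorem 2 identifies the networks that attain it. Their leverage $P_{gh}(z,z)$ must be asymptotically constant on each side, in mean, and $G$ must satisfy (L).

Suppose that (R) holds, that this $G$ satisfies (L), and that $P_\tau(z,z)$ is asymptotically constant on each side for every $\tau$. Since $\tau^2|\partial_\tau^2P_\tau(z,z)|\le2P_\tau(z,z)$, the last property is locally uniform in $\tau$. It also passes to $\tau\partial_\tau P_\tau=P_\tau-P_\tau^2$.

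At $\tau=gh$, the integrals of $H(z,\cdot)$ over the same side and the opposite side are the diagonals of $P_\tau^2$ and $P_\tau-P_\tau^2$. Put $\rho_2=-\hat\lambda\,d'(\hat\lambda)$. Up to $o(n)$ in $L^1$, $H$ acts on functions constant on each side as

$$H_2=\begin{pmatrix}(\rho-\rho_2)/N&\rho_2/N\\ \rho_2/T&(\rho-\rho_2)/T\end{pmatrix}.$$

The proof of Theorem 3 applies with $\bar Y=H_2(1-H_2)^{-1}v$ and no truncation. It gives

$$L=\frac{NT\,\hat\lambda}{N+T-2\rho+(N-\rho)(T-\rho)/\rho_2}+o(\gamma/n). \tag{27}$$

This is the main formula of Ref. [3]. The denominator obtained there by summing ladder diagrams is $\det(1-H_2)$.

### B. Nonlinear networks

Suppose that $\|f\|_{2q}\le C_q\|f\|_2$ for all $q$, on the closed span of the functions $\sigma(w,\cdot)$ in $L^2(\nu)$ and on the analogous span in $L^2(\mu)$. Then (S) implies all the hypotheses of Theorem 3.

Indeed, Minkowski's inequality in $P_\tau(x,x)=T^{-1}\sum_I\frac{\tau\lambda_I}{\lambda+\tau\lambda_I}\psi_I(x)^2$ gives the first part of (R). The second follows from

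$$\int J_1(z,y)^{2q}\,dm(y)\le Cn^{1-q}P_1(z,z)^q.$$

For (L), note that on each side $f=S_{\theta m}(z,\cdot)$ lies in the relevant span. The fourth-moment bound and tameness give $\int f^2\le C\int f^2\theta=Cf(z)$. Thus $\int G(z,y)^4dm(y)\le CG(z,z)^2/n$, and $\iint G^4=O(1)$. The argument also applies to the constant weights (26).

This covers every network that is polynomial of bounded degree in $w$ and $x$, when $\mu$ and $\nu$ are log-concave [14] or fixed finite mixtures of log-concave laws. Dimensions, covariances and frozen lower layers are otherwise arbitrary. In the original Gaussian model the leverage has variance $O(1/n)$, so (27) holds rigorously there.

For an example outside the Gaussian class, take independent standard Gaussians and the gated unit

$$\sigma(w,x)=(w_0+x_0)\sum_{I\ge1}I^{-(1+\alpha)/2}w_Ix_I .$$

Its eigenvalues are $I^{-1-\alpha}$, each occurring twice. Its leverages are asymptotically proportional to $1+w_0^2$ and $1+x_0^2$. For $\gamma\asymp n^{1-\alpha}$, the Gaussian solution therefore overestimates $F$ by order $n$, while (24) gives the exact asymptotic loss.

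### C. Scaling law for the optimal test loss

The scaling exponent survives even when (L) fails. Write $L^\star=\inf_\gamma L$.

**Theorem 4.** *Fix a network with $\lambda_I\asymp I^{-1-\alpha}$, where $\alpha>0$. Suppose that (R) holds uniformly along $N=T=k$, $\gamma=k^{1-\alpha}$. Then, for all $N$ and $T$,*

$$L^\star(N,T)\asymp\Big(\frac1N+\frac1T\Big)^\alpha .$$

*This order is attained at $\gamma=NT\min(N,T)^{-1-\alpha}$.*

*Proof.* Let $k=\min(N,T)$. The predictor in (1) is a kernel of rank at most $k$. So $\mathcal L\ge\sum_{I>k}\lambda_I$ by the Eckart–Young theorem.

For the upper bound, use $m=k\mu+k\nu$ and $a=\sigma/\sqrt{k^{1-\alpha}}$. Give each sampled unit weight $k/N$ and each input weight $k/T$. The resulting $k^{(1-\alpha)/2}S(w,x)$ is the prediction error at the stated $\gamma$. Lemma 6 gives $L\le k^{1-\alpha}k^{-2}\,\mathbb E\|S\|_2^2\le Ck^{-\alpha}$. ∎

For example, take ReLU units on a circle, $\sigma=\max(0,\cos(w-x))$, for which $\alpha=3$. The leverage is constant, and summing the Fourier series gives $|J_1|\le C$. So (R) holds. However, $G(w,w')$ is of order one for $|w-w'|\le c/n$, so (L) fails. This network has the Gaussian exponent, but its free energy lies below the planar value by order $n$.

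## V. Duality

Equation (1) is unchanged when $(w,\mu,N)$ and $(x,\nu,T)$ are exchanged and $\sigma$ is transposed. For linear features, this transposition is noted in Ref. [15]. For any network with $\mu=\nu$ and symmetric $\sigma$, it shows that the law of $\mathcal L$ is symmetric in $N$ and $T$ at finite size.

This includes $\sigma=f(w\cdot x)$ for any activation $f$ and any centered Gaussian laws. A singular value decomposition reduces $w\cdot x$ to $\sum_Is_Iw_I'x_I'$ with standard Gaussian coordinates, which is symmetric.

For other networks the two exponents can differ, as they do for sparse features [16]. Zhang asked whether inequalities between them survive when duality is broken. For fixed bounded features, one does.

Define the exponent of a sequence $f(k)$ as $\liminf[-\log f(k)/\log k]$. Let $\alpha_N$ be the exponent of $\limsup_{T\to\infty}L^\star(N,T)$, and define $\alpha_T$ likewise. Let $\alpha$ be the exponent of $\sum_{I>k}\lambda_I$.

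**Theorem 5.** *If $|\sigma|\le1$ and $k=\min(N,T)$, then*

$$\sum_{I>k}\lambda_I\le L^\star(N,T)\le49\sum_I\min(\lambda_I,1/k).$$

*If $0<\alpha<\infty$, both $\alpha_N$ and $\alpha_T$ lie in $[\alpha/(1+\alpha),\alpha]$. Hence*

$$\big|1/\alpha_N-1/\alpha_T\big|\le1,$$

*and the constant 1 is optimal.*

Bounds of this type are known when only one side is sampled [17]. The proof below is a two-sided version of the exchangeability argument of Mourtada and Rosasco.

*Proof.* The lower bound was shown above. Take $\gamma=\max(N,T)+1$ and a fresh pair $(w,x)$. Then $S_\Xi(w,w)\le1$ and $S_\Xi(x,x)\le1$. Also $e=S_\Xi(w,x)$ satisfies $|e|\le3/2$. Adding both points to the sample changes $e$ to

$$\tilde e=\frac{e}{[1+S_\Xi(w,w)][1+S_\Xi(x,x)]+e^2},$$

so $|e|\le7|\tilde e|$.

Let $\tilde\Phi$ be the enlarged feature matrix. By exchangeability and the Ward identity,

$$(N+1)(T+1)\,\mathbb E\tilde e^2\le\mathbb E\operatorname{tr}\frac{\tilde\Phi\tilde\Phi^{\mathsf T}}{\gamma+\tilde\Phi\tilde\Phi^{\mathsf T}}\le d\Big(\frac1{k+1}\Big).$$

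The last step applies Jensen's inequality on each side in turn. Since $L=\gamma\,\mathbb Ee^2$, the upper bound follows. The range of exponents follows by optimizing $j$ in $\sum_I\min(\lambda_I,1/k)\le j/k+\sum_{I>j}\lambda_I$.

For optimality, take $\sigma=\mathbf 1\{w=x\}$ on the positive integers, with $\mu(I)\propto I^{-1-s}$ and $\nu(I)\propto I^{-1-s'}$. The ridgeless predictor is exact at $I$ if $I$ is drawn on both sides. Otherwise, every ridge predictor outputs zero there. This gives

$$\alpha_N=\frac{1+s+s'}{1+s},\qquad \alpha_T=\frac{1+s+s'}{1+s'}.$$

The difference of their inverses tends to 1 as $s'\to\infty$. ∎

## VI. Conclusions

The planar solution extends from the Gaussian model to every square-integrable network, once its two propagators are allowed to be functions. It always bounds the free energy, and a Lindeberg condition decides whether the bound is attained. The Gaussian solution can therefore fail in two ways. Nonuniform leverage changes the solution but leaves the model solvable. Localization produces a nonplanar remainder of leading order. Under the moment bounds, neither changes the scaling exponent.

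Our results have limits. Necessity of the Lindeberg condition is proved for the free energy, and we do not exclude accidental agreement of the test loss without it. We do not compute the loss constant for localized networks or treat the ridgeless limit. The teacher is drawn from the network's own prior, as in Refs. [2, 3], and only the readout is trained. Whether a sum rule or the exponent inequality survives representation learning remains open.

## Appendix A: Effect of label noise

Add independent centered noise of variance $\sigma_\varepsilon^2$ to the training labels. The prediction at $x$ depends on label $i$ with coefficient $S_\Xi(x_i,x)$. Under the hypotheses of Theorem 3, the additional expected loss is

$$\frac{\sigma_\varepsilon^2}{T}\,\mathbb E\sum_i\int_{\mathcal X}S_\Xi(x_i,x)^2=\frac{\sigma_\varepsilon^2}{T}\Big[\iint_{\mathcal X\times\mathcal X}\frac{h(y)}{h(x)}\,\mathcal K(y,x)+o(n)\Big]. \tag{A1}$$

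To prove this, use (25) and Lemma 6 to replace $(S_\Xi,\Xi)$ by $(S_t,\Xi_t)$. Mecke's formula [18] and (6) turn the expected sum into

$$t\,\mathbb E\iint_{\mathcal X\times\mathcal X}\frac{\theta(y)^2}{r_t(y)^2}\,S_t(y,x)^2 .$$

Both $\theta/r_t$ and $\theta$ lie in $[0,1]$, and they differ by at most $|r_t-1|$. Proposition 3 and Lemma 6 therefore allow us to replace $r_t$ by 1. The proof of Theorem 3, with $u=\theta\mathbf 1_{\mathcal X}$, now gives (A1).

For constant weights, (A1) becomes $\sigma_\varepsilon^2\big([(1-H_2)^{-1}]_{\mathcal X\mathcal X}-1\big)$, in agreement with Ref. [3]. The noiseless loss counts walks from features to samples, whereas the noise term counts walks from samples back to samples. This is why label noise breaks the duality.
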